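# A SHORT PROOF OF THE IDENTIFICATION THEOREM FOR MULTITYPE BRANCHING PROCESSES

Claude

*Autonomous unpublished manuscript*

Maaouia and Touati obtained a global confidence region for the offspring means and covariance matrices of a supercritical multitype branching process from a joint central limit theorem for their estimators. We give a short proof of this theorem. The process is coupled with independent Gaussian vectors, one per generation, so that the normalized estimation errors are exponentially close to a Gaussian autoregression. The theorem then follows from the central limit theorem for independent variables. Any moment of order greater than 2 suffices, in place of the fourth moment.

Nous donnons une preuve courte du théorème limite de Maaouia et Touati pour les estimateurs des moyennes et des covariances d'un processus de branchement multitype. Un couplage ramène la question à une autorégression gaussienne. Un moment d'ordre strictement supérieur à 2 suffit.

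## 1. Introduction.

1.1. *Motivation.* The idea is easiest to see with one type. Let $(X_n)$ be a Galton–Watson process with offspring mean $a>1$ and variance $\sigma^2$. Given the past, the residual $X_{k-1}^{-1/2}(X_k-aX_{k-1})$ is a normalized sum of $X_{k-1}$ independent variables. On nonextinction, $X_{k-1}$ has order $a^k$, so the conditional law of the residual is exponentially close to $\mathcal N(0,\sigma^2)$. We shall replace the residuals by independent Gaussian variables at a finite total cost. The normalized error of the maximum likelihood estimator of $a$ then becomes an autoregression with coefficient $a^{-1/2}$, and the estimators of $\sigma^2$ become empirical second moments of Gaussian sequences.

For one type, asymptotically normal estimators of $\sigma^2$ are due to Heyde [9] and Dion [5]; see also Duby and Rouault [6]. Hamza and Maâouia [8] treat a family of such estimators jointly with estimators of the mean. For several types, Asmussen and Keiding [1] found the limit law of the estimator of the means. The joint theorem for means and covariances is due to Maaouia and Touati ([14], Theorems 4.1 and 4.2), and theirs is the only proof of it that we know. It introduces a martingale of dimension $2d^4$, whose bracket is evaluated through a quadratic strong law and a case analysis of fourth moments. A stable martingale limit theorem is then applied. The proof below needs none of these steps and uses no result of [14].

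Our ingredients are classical. Normal approximation rates for branching processes, and their summation over generations, go back to Heyde and Brown [10] and Heyde and Leslie [11]; see [4] for a recent statistical use of such rates. The view of the residuals as nearly independent Gaussian variables underlies [9]. Building independent approximants by successive conditional couplings is the method of Berkes and Philipp [3]. Lemma 2.2 is Lindeberg's replacement argument [13], and the conditioning on nonextinction is handled by a mixing argument in the manner of Rényi [15]. What we add is the pathwise approximation of Theorem 2.1 and the deduction of the results of [14] from it.

1.2. *Assumptions.*

1.2.1. *About the process.* There are $d$ types, with reproduction laws $\nu_1,\dots,\nu_d$ on $\mathbb N^d$. The column vector $X_n$ counts the individuals of generation $n$ by type, and $X_0=\mathbf 1=(1,\dots,1)^{\mathsf T}$. We observe the total offspring $Y_n^j\in\mathbb N^d$ of the type $j$ individuals of generation $n-1$. Given the past, $Y_n^1,\dots,Y_n^d$ are independent, $Y_n^j$ has law $\nu_j^{*X_{n-1}(j)}$, and $X_n=\sum_jY_n^j$. The events $\mathbf E_n=\{X_n\ne0\}$ decrease to the nonextinction set $\mathbf E$.

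1.2.2. *About the offspring.* Two assumptions are in force throughout.

ASSUMPTION A-1. Each $\nu_j$ has a finite moment of some order $p>2$, mean $a^j$ and invertible covariance matrix $K^j$. We take $p\le3$ without loss of generality.

ASSUMPTION A-2. Some power of $A=[a^1,\dots,a^d]$ has strictly positive entries, and the spectral radius $\rho$ of $A$ exceeds 1.

As in [14], we use two standard consequences (see [2], Chapter V, and [12]).

C1 (Perron–Frobenius). The matrices $(A/\rho)^n$ converge at a geometric rate to a matrix $\Pi$.

C2 (Kesten–Stigum). We have $\mathbb P(\mathbf E)>0$ and $\rho^{-n}X_n\to Wu$ a.s., where $u$ is a vector with strictly positive entries and the random variable $W$ is finite, and strictly positive a.s. on $\mathbf E$.

1.3. *Outline of the results.* Section 2 constructs the Gaussian approximation. Section 3 deduces the joint central limit theorem and the confidence region. Section 4, which is not needed for these, recovers the almost sure theorems of [14] from the same approximation.

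1.4. *Notation.*

N1. With $S_n=X_0+\dots+X_n$, the maximum likelihood and Lotka–Nagaev estimators of $a^j$ are
$$\hat a_n^j=\frac{Y_1^j+\dots+Y_n^j}{S_{n-1}(j)},\qquad \check a_n^j=\frac{Y_n^j}{X_{n-1}(j)}\qquad(0/0=0).$$
Their normalized errors are
$$\hat V_n^j=S_{n-1}(j)^{1/2}(\hat a_n^j-a^j),\qquad \check V_n^j=X_{n-1}(j)^{1/2}(\check a_n^j-a^j).$$

N2. With $x^{\otimes2}=xx^{\mathsf T}$, the two estimators of $K^j$ are
$$\hat K_n^j=\frac1n\sum_{k=1}^nS_{k-1}(j)(\hat a_k^j-\hat a_n^j)^{\otimes2},\qquad 
\check K_n^j=\frac1n\sum_{k=1}^nX_{k-1}(j)(\check a_k^j-\check a_n^j)^{\otimes2}.$$

N3. Omitting the index $j$ stacks vectors, as in $\hat V_n=(\hat V_n^1,\dots,\hat V_n^d)\in\mathbb R^{d^2}$. We put $\mathcal K=\operatorname{Diag}(K^1,\dots,K^d)$ and define $\hat{\mathcal K}_n$ and $\check{\mathcal K}_n$ likewise. For $x=(x^1,\dots,x^d)\in\mathbb R^{d^2}$, let $q(x)=\operatorname{Diag}((x^1)^{\otimes2},\dots,(x^d)^{\otimes2})$. All norms are Euclidean, so that
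$$\|q(x)-q(y)\|\le\|x-y\|\,(\|x\|+\|y\|).\tag{1.1}$$

N4. We write $x_n\approx y_n$ if, a.s. on $\mathbf E$, $x_n-y_n=O(\theta^n)$ for some $\theta\in(0,1)$. If $x_n\approx0$, $y_n\approx0$ and $b_n$ grows at most polynomially, then
$$b_nx_n\approx0,\qquad\sum_{k>n}x_k\approx0,\qquad\sum_{k=0}^ny_{n-k}x_k\approx0.\tag{1.2}$$

## 2. Gaussian approximation of the estimation errors.

2.1. *Main result.* Given independent $\mathcal N(0,\mathcal K)$ vectors $(G_k)_{k\in\mathbb Z}$ and $0\le\alpha<1$, set
$$U_n(\alpha)=\sqrt{1-\alpha^2}\sum_{k=-\infty}^n\alpha^{n-k}G_k .$$
In particular, $U_n(0)=G_n$. This is a stationary Gaussian sequence with $\operatorname{Cov}(U_k(\alpha),U_l(\alpha))=\alpha^{|k-l|}\mathcal K$. Gaussian tail bounds and the Borel–Cantelli lemma give
$$U_n(\alpha)=O(\sqrt{\ln n})\qquad\text{a.s.}\tag{2.1}$$

THEOREM 2.1. *The branching process and such a sequence $(G_k)$ can be constructed on one probability space so that $(G_k)_{k>m}$ is independent of $X_m$ for each $m\ge0$, and*
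$$\check V_n\approx U_n(0),\qquad\hat V_n\approx U_n(\rho^{-1/2}).$$

2.2. *An auxiliary result for the proof of Theorem* 2.1. The following lemma deals with one type in one generation.

LEMMA 2.2. *Let $c=1/2-1/p>0$. There is a constant $C$ such that, for all $j$ and $N\ge1$, some pair $(Y,G)$ with marginal laws $\nu_j^{*N}$ and $\mathcal N(0,K^j)$ satisfies*
$$\mathbb E\|N^{-1/2}(Y-Na^j)-G\|\le CN^{-c}.$$

PROOF OF THEOREM 2.1.

STEP 1 (The coupling). For all $k\ge1$, $N\ge0$ and $j\le d$, take mutually independent pairs $(Y^j_{k,N},G^j_{k,N})$ distributed as in Lemma 2.2. For $N=0$, the pair consists of $0$ and a $\mathcal N(0,K^j)$ vector. Starting from $X_0=\mathbf 1$, let $(Y_k^j,G_k^j)$ be the pair with $N=X_{k-1}(j)$, and let $X_k=\sum_jY_k^j$.

Let $\mathcal F_k$ be generated by all the pairs of generations $1,\dots,k$. Given $\mathcal F_{k-1}$, the $d$ pairs selected in generation $k$ are independent and have the prescribed laws. Hence $(Y_k^j)$ has the law described in Section 1.2.1. Moreover, $G_k$ is $\mathcal F_k$-measurable, and its conditional law given $\mathcal F_{k-1}$ is always $\mathcal N(0,\mathcal K)$. So the $G_k$ are i.i.d., and $(G_k)_{k>m}$ is independent of $\mathcal F_m$. We adjoin the $G_k$, $k\le0$, independently of everything else.

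By construction, $\mathbb E[X_{k-1}(j)^c\|\check V_k^j-G_k^j\|]\le C$. Therefore
$$\sum_{k\ge1} k^{-2}X_{k-1}(j)^c\|\check V_k^j-G_k^j\|<\infty\qquad\text{a.s.}$$
By C2, $\check V_k-G_k=O(k^2\rho^{-ck})$ a.s. on $\mathbf E$. Thus $\check V_k\approx G_k$.

STEP 2 (The rate in C2). Put $e_0=X_0$ and, for $k\ge1$,
$$e_k=\rho^{-k}(X_k-AX_{k-1})=\rho^{-k}\sum_jX_{k-1}(j)^{1/2}\check V_k^j .$$
By C2, Step 1 and (2.1), $e_k\approx0$. Then C1 and (1.2) give
$$\rho^{-n}X_n=\sum_{k=0}^n(A/\rho)^{n-k}e_k\approx\Pi\sum_{k=0}^ne_k\approx\Pi\sum_{k=0}^\infty e_k .$$
The last vector must be the limit in C2, so $\rho^{-n}X_n\approx Wu$.

STEP 3 (The maximum likelihood estimator). Fix $j$, and let $\alpha=\rho^{-1/2}$ and $\beta=\sqrt{1-\alpha^2}$. On $\mathbf E$, define $x_k\ge0$ by $X_{k-1}(j)=Wu(j)\rho^{k-1}x_k^2$. Then
$$\hat V_n^j=\frac{\sum_{k=1}^nX_{k-1}(j)^{1/2}\check V_k^j}{\big(\sum_{k=1}^nX_{k-1}(j)\big)^{1/2}}
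=\frac{\beta\sum_{k=1}^n\alpha^{n-k}x_k\check V_k^j}{\big(\beta^2\sum_{k=1}^n\alpha^{2(n-k)}x_k^2\big)^{1/2}} .$$
Steps 1 and 2, with (2.1), give $x_k^2\approx1$ and $x_k\check V_k^j\approx G_k^j$. By (1.2), the last denominator is $\approx1$ and the last numerator is
$$\approx\beta\sum_{k=1}^n\alpha^{n-k}G_k^j=U_n^j(\alpha)-\alpha^nU_0^j(\alpha)\approx U_n^j(\alpha).$$
In view of (2.1), the quotient is $\approx U_n^j(\alpha)$. $\square$

PROOF OF LEMMA 2.2. Write $Z=N^{-1/2}(Y-Na^j)$. The Kantorovich–Rubinstein theorem ([7], Section 11.8) states that, for two laws on $\mathbb R^d$ with finite means, the minimum of $\mathbb E\|Z-G\|$ over all couplings exists and equals the supremum of $|\mathbb Ef(Z)-\mathbb Ef(G)|$ over 1-Lipschitz functions $f$.

Fix such an $f$. For $\varepsilon>0$, put $f_\varepsilon(x)=\int f(x+\varepsilon y)\varphi(y)\,dy$, where $\varphi$ is the standard Gaussian density. Then $|f-f_\varepsilon|\le\varepsilon\sqrt d$. For $r=2,3$, the derivative
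$$D^rf_\varepsilon(x)=(-\varepsilon)^{-r}\int\big(f(x+\varepsilon y)-f(x)\big)D^r\varphi(y)\,dy$$
is bounded by $C\varepsilon^{1-r}$. So $f_\varepsilon(x+h)$ differs from its second order Taylor polynomial at $x$ by at most
$$C\min(\varepsilon^{-1}\|h\|^2,\varepsilon^{-2}\|h\|^3)\le C\varepsilon^{1-p}\|h\|^p.$$

In law, each of $Z$ and $G$ is a sum of $N$ independent centered vectors with covariance $K^j/N$ and $p$th absolute moment at most $CN^{-p/2}$. Take all $2N$ summands independent, and exchange those of $Z$ for those of $G$ one at a time. At each exchange, expand $f_\varepsilon$ about the sum of the other $N-1$ terms. The two Taylor polynomials have the same expectation, so only the remainders contribute. Hence
$$|\mathbb Ef(Z)-\mathbb Ef(G)|\le2\varepsilon\sqrt d+C\varepsilon^{1-p}N^{1-p/2}.$$
Choose $\varepsilon=N^{-c}$. $\square$

## 3. Joint limit law and confidence region.

3.1. *Central limit theorem for the means and covariances.* Let $\mathfrak G$ have law $\mathcal N(0,\mathcal K)$. Let $\mathfrak H$ be a centered Gaussian matrix, independent of $\mathfrak G$, whose entries have the same covariances as those of $q(\mathfrak G)$. Explicitly, $\mathfrak H=\operatorname{Diag}(H^1,\dots,H^d)$ has independent blocks, and
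$$\operatorname{Cov}(H^j_{rs},H^j_{lt})=K^j_{rl}K^j_{st}+K^j_{rt}K^j_{sl}.\tag{3.1}$$
Put $\tau=\sqrt{(\rho+1)/(\rho-1)}$ and $T(\mathcal M)=\operatorname{tr}(\mathcal K^{-1/2}\mathcal M\mathcal K^{-1/2})$.

THEOREM 3.1. *Under Assumptions* A-1 *and* A-2, *conditionally on $\mathbf E$ or on $\mathbf E_n$:*

(i) *We have*
$$\{\sqrt n(\hat{\mathcal K}_n-\mathcal K),\hat V_n\}\xrightarrow{\mathcal L}\{\tau\mathfrak H,\mathfrak G\},\qquad
\{\sqrt n(\check{\mathcal K}_n-\mathcal K),\hat V_n\}\xrightarrow{\mathcal L}\{\mathfrak H,\mathfrak G\}.$$

(ii) *In particular,*
$$\{\sqrt n(T(\hat{\mathcal K}_n)-d^2),\hat V_n\}\xrightarrow{\mathcal L}\mathcal N(0,2d^2\tau^2)\otimes\mathcal N(0,\mathcal K),$$
$$\{\sqrt n(T(\check{\mathcal K}_n)-d^2),\hat V_n\}\xrightarrow{\mathcal L}\mathcal N(0,2d^2)\otimes\mathcal N(0,\mathcal K).$$

REMARK 3.2. This is Theorem 4.1 of [14], without its fourth moment hypothesis. There, $\hat V_n$ is written $\mathcal S_{n-1}^{1/2}(\hat{\mathcal A}_n-\mathcal A)$, and (3.1) is given in Kronecker notation. The first limit in (i) appears there as a sum of independent matrices distributed as $\sqrt{2/(\rho-1)}\,\mathfrak H$ and $\mathfrak H$. That sum has the law of $\tau\mathfrak H$.

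3.2. *The confidence region.* Let $\tau_n^2=1+2\langle S_{n-1},\mathbf 1\rangle/\langle X_n,\mathbf 1\rangle$. The next statement is Theorem 4.2 of [14]. A statistic that involves the inverse of a singular matrix may be given any value.

THEOREM 3.3. *Under the same assumptions, conditionally on $\mathbf E$ or on $\mathbf E_n$, both pairs*
$$\Big\{\sqrt{\frac n{2d^2\tau_n^2}}\,(T(\hat{\mathcal K}_n)-d^2),\ \|\hat{\mathcal K}_n^{-1/2}\hat V_n\|^2\Big\},\qquad
\Big\{\sqrt{\frac n{2d^2}}\,(T(\check{\mathcal K}_n)-d^2),\ \|\check{\mathcal K}_n^{-1/2}\hat V_n\|^2\Big\}$$
*converge in law to $\mathcal N(0,1)\otimes\chi^2(d^2)$.*

Given a rectangle of mass $\gamma$ under this limit law, the parameter values $\{a^j,K^j\}_j$ for which the chosen pair falls in the rectangle form a confidence region of asymptotic level $\gamma$.

3.3. *An auxiliary result for the proof of Theorem* 3.1. All assertions about the estimators depend only on the law of $(Y_k^j)$, so from now on we work on the space of Theorem 2.1. Put
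$$Q_n(\alpha)=\frac1{\sqrt n}\sum_{k=1}^n\big(q(U_k(\alpha))-\mathcal K\big),\qquad\sigma(\alpha)=\sqrt{\frac{1+\alpha^2}{1-\alpha^2}} .$$

LEMMA 3.4. *For $\alpha,\alpha'\in[0,1)$, conditionally on $\mathbf E$,*
$$\{Q_n(\alpha),U_n(\alpha')\}\xrightarrow{\mathcal L}\{\sigma(\alpha)\mathfrak H,\mathfrak G\}.$$

PROOF OF THEOREMS 3.1 AND 3.3. We treat both estimators at once, letting $(\mathcal K_n,V_n,D_n,\alpha)$ stand for
$$(\hat{\mathcal K}_n,\hat V_n,S_{n-1},\rho^{-1/2})\qquad\text{or}\qquad(\check{\mathcal K}_n,\check V_n,X_{n-1},0).\tag{3.2}$$
Almost surely on $\mathbf E$, for large $n$, the $j$th block of $n\mathcal K_n$ equals
$$\sum_{k=1}^n(V_k^j-r_{k,n}V_n^j)^{\otimes2},\qquad r_{k,n}=\sqrt{D_k(j)/D_n(j)} .$$
By C2, $r_{k,n}=O(\rho^{-(n-k)/2})$ uniformly in $k\le n$. By Theorem 2.1 and (2.1), $V_k\approx U_k(\alpha)$ and $\max_{k\le n}\|V_k\|^2=O(\ln n)$. Two applications of (1.1) now give
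$$n\mathcal K_n=\sum_{k=1}^nq(V_k)+O(\ln n)=\sum_{k=1}^nq(U_k(\alpha))+O(\ln n)\qquad\text{a.s. on }\mathbf E.\tag{3.3}$$
Consequently,
$$\{\sqrt n(\mathcal K_n-\mathcal K),\hat V_n\}-\{Q_n(\alpha),U_n(\rho^{-1/2})\}\longrightarrow0\qquad\text{a.s. on }\mathbf E.$$
Since $\sigma(\rho^{-1/2})=\tau$ and $\sigma(0)=1$, Lemma 3.4 proves (i) conditionally on $\mathbf E$.

The map $T$ is linear, with $T(\mathcal K)=d^2$ and $T(q(x))=\|\mathcal K^{-1/2}x\|^2$. Thus $T(\mathfrak H)$ is centered Gaussian with the variance of $\chi^2(d^2)$, which is $2d^2$. This gives (ii). Theorem 3.3 follows by Slutsky's lemma, since $\tau_n\to\tau$ by C2 and $\mathcal K_n\to\mathcal K$ in probability by (i).

Finally, the total variation distance between $\mathbb P(\cdot\mid\mathbf E_n)$ and $\mathbb P(\cdot\mid\mathbf E)$ is $1-\mathbb P(\mathbf E)/\mathbb P(\mathbf E_n)$, which tends to 0. The same limits therefore hold conditionally on $\mathbf E_n$. $\square$

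PROOF OF LEMMA 3.4. Write $U_k=U_k(\alpha)$ and $Q_n=Q_n(\alpha)$.

STEP 1 (The limit of $Q_n$ under $\mathbb P$). Let $\Gamma=(\alpha^{|k-l|})_{k,l\le n}$, and choose an orthogonal matrix $B$ with $B\Gamma B^{\mathsf T}=\operatorname{Diag}(\lambda_1,\dots,\lambda_n)$. The vectors $\tilde U_i=\sum_kB_{ik}U_k$ are independent, with laws $\mathcal N(0,\lambda_i\mathcal K)$, and $\sum_iq(\tilde U_i)=\sum_kq(U_k)$. Since $\sum_i\lambda_i=n$, the matrix $Q_n$ has the law of
$$\frac1{\sqrt n}\sum_{i=1}^n\lambda_i\big(q(G_i)-\mathcal K\big).$$
The row sums of $\Gamma$ show that $0\le\lambda_i\le(1+\alpha)/(1-\alpha)$. Also,
$$\frac1n\sum_i\lambda_i^2=\frac1n\sum_{k,l\le n}\alpha^{2|k-l|}\longrightarrow\sigma(\alpha)^2 .$$
Lyapunov's central limit theorem, applied to each linear functional, gives $Q_n\xrightarrow{\mathcal L}\sigma(\alpha)\mathfrak H$.

STEP 2 (Asymptotic independence). We separate the first, middle and last generations. Let $m=\lfloor n^{1/4}\rfloor$ and
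$$Q_n'=\frac1{\sqrt n}\sum_{k=m+1}^{n-m}\big(q(U_k-\alpha^{k-m}U_m)-\mathcal K\big),\qquad U_n'=U_n(\alpha')-(\alpha')^mU_{n-m}(\alpha').$$
Then $Q'_n$ is a function of $G_{m+1},\dots,G_{n-m}$, and $U_n'$ is a function of $G_{n-m+1},\dots,G_n$. Hence $\mathbf E_m$, $Q_n'$ and $U_n'$ are independent. Moreover, $\mathbb P(\mathbf E_m\setminus\mathbf E)\to0$, $\mathbb E\|U_n(\alpha')-U_n'\|\to0$ and, by (1.1),
$$\mathbb E\|Q_n-Q_n'\|\le\frac C{\sqrt n}\Big(2m+\sum_{k>m}\alpha^{k-m}\Big)\longrightarrow0 .$$
Recall that $U_n(\alpha')$ has the law of $\mathfrak G$. For bounded Lipschitz functions $f$ and $g$, we obtain
$$\begin{aligned}
\mathbb E[\mathbf 1_{\mathbf E}f(Q_n)g(U_n(\alpha'))]&=\mathbb P(\mathbf E_m)\,\mathbb Ef(Q_n')\,\mathbb Eg(U_n')+o(1)\\
&\longrightarrow\mathbb P(\mathbf E)\,\mathbb Ef(\sigma(\alpha)\mathfrak H)\,\mathbb Eg(\mathfrak G).
\end{aligned}$$
Taking $f$ and $g$ of the form $e^{i\langle t,\cdot\rangle}$ proves the lemma. $\square$

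## 4. About the almost sure behavior of the estimators.

The almost sure assertions of Theorems 2.1, 3.1 and 3.2 of [14] also follow from the approximation, again without fourth moments.

COROLLARY 4.1. *For either choice in* (3.2), *the following hold a.s. on $\mathbf E$.*

(i) *We have $\max_{k\le n}\|V_k\|^2=O(\ln n)$.*

(ii) *The measures $n^{-1}\sum_{k=1}^n\delta_{V_k}$ converge weakly to $\mathcal N(0,\mathcal K)$. Both $n^{-1}\sum_{k=1}^nV_k^{\otimes2}$ and $\mathcal K_n$ converge to $\mathcal K$.*

(iii) *If $t_n$ is $T(\mathcal K_n)$ or $n^{-1}\sum_{k=1}^n\|\mathcal K^{-1/2}V_k\|^2$, then*
$$\limsup_{n\to\infty}\sqrt{\frac n{\ln\ln n}}\;|t_n-d^2|=2d\,\sigma(\alpha).$$

PROOF. Part (i) was noted before (3.3). The sequence $U_k=U_k(\alpha)$ is a moving average of i.i.d. vectors, hence stationary and ergodic. Part (ii) follows from the ergodic theorem, the relation $V_k\approx U_k$, (2.1) and (3.3).

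For (iii), let $R_k=\|\mathcal K^{-1/2}U_k\|^2-d^2$, which is centered with variance $2d^2$. Since $U_k=\alpha U_{k-1}+\sqrt{1-\alpha^2}\,G_k$, the variables $\Delta_k=R_k-\alpha^2R_{k-1}$ are stationary ergodic martingale differences with variance $s^2=2d^2(1-\alpha^4)$. For any such sequence with $0<s^2<\infty$, Stout's theorem [16] gives
$$\limsup_{n\to\infty}\,(2n\ln\ln n)^{-1/2}\Big|\sum_{k=1}^n\Delta_k\Big|=s\qquad\text{a.s.}$$
By (3.3) and (2.1), a.s. on $\mathbf E$,
$$n(t_n-d^2)=\sum_{k=1}^nR_k+O(\ln n)=\frac1{1-\alpha^2}\sum_{k=1}^n\Delta_k+O(\ln n).$$
It remains to note that $\sqrt2\,s/(1-\alpha^2)=2d\,\sigma(\alpha)$. $\square$

**Conclusion.** The proof accounts for the form of the limit. Fourth moments of the offspring do not appear because each generation is already nearly Gaussian before it is squared. The factor $(\rho+1)/(\rho-1)=\sum_{h\in\mathbb Z}\rho^{-|h|}$ is the sum of the squared autocorrelations of the approximating autoregression. Survival, the covariance error and the mean error are asymptotically independent because they are determined by the first, middle and last generations, respectively.

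## REFERENCES

[1] ASMUSSEN, S. and KEIDING, N. (1978). Martingale central limit theorems and asymptotic estimation theory for multitype branching processes. *Adv. in Appl. Probab.* **10** 109–129.

[2] ATHREYA, K. B. and NEY, P. E. (1972). *Branching Processes.* Springer, New York.

[3] BERKES, I. and PHILIPP, W. (1979). Approximation theorems for independent and weakly dependent random vectors. *Ann. Probab.* **7** 29–54.

[4] BRAUNSTEINS, P., HAUTPHENNE, S. and KERLIDIS, J. (2025). Existence and non-existence of consistent estimators in supercritical controlled branching processes. arXiv:2504.03389.

[5] DION, J.-P. (1975). Estimation of the variance of a branching process. *Ann. Statist.* **3** 1183–1187.

[6] DUBY, C. and ROUAULT, A. (1982). Estimation non paramétrique de l'espérance et de la variance de la loi de reproduction d'un processus de ramification. *Ann. Inst. H. Poincaré Sect. B* **18** 149–163.

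[7] DUDLEY, R. M. (2002). *Real Analysis and Probability.* Cambridge Univ. Press.

[8] HAMZA, K. and MAÂOUIA, F. (2009). Sur l'identification d'un processus de branchement surcritique. *C. R. Math. Acad. Sci. Paris* **347** 321–325.

[9] HEYDE, C. C. (1974). On estimating the variance of the offspring distribution in a simple branching process. *Adv. in Appl. Probab.* **6** 421–433.

[10] HEYDE, C. C. and BROWN, B. M. (1971). An invariance principle and some convergence rate results for branching processes. *Z. Wahrsch. Verw. Gebiete* **20** 271–278.

[11] HEYDE, C. C. and LESLIE, J. R. (1971). Improved classical limit analogues for Galton–Watson processes with or without immigration. *Bull. Austral. Math. Soc.* **5** 145–155.

[12] KESTEN, H. and STIGUM, B. P. (1966). A limit theorem for multidimensional Galton–Watson processes. *Ann. Math. Statist.* **37** 1211–1223.

[13] LINDEBERG, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* **15** 211–225.

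[14] MAAOUIA, F. and TOUATI, A. (2005). Identification of multitype branching processes. *Ann. Statist.* **33** 2655–2694. arXiv:math/0603071.

[15] RÉNYI, A. (1958). On mixing sequences of sets. *Acta Math. Acad. Sci. Hungar.* **9** 215–228.

[16] STOUT, W. F. (1970). The Hartman–Wintner law of the iterated logarithm for martingales. *Ann. Math. Statist.* **41** 2158–2160.
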